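# Batch Stationary Distribution Estimation with a Known Probe Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a stationary expectation of an $N$-state Markov chain from $n$ independent transitions whose starting states are drawn from a probe distribution $p$. The variational power method of Wen et al. (2020) is designed not to need $p$, and classical asymptotics suggest that nothing is lost by ignoring it. We show that much is lost when the state space is large. For chains that mix at rate $\gamma$ and have a bounded stationary ratio, the minimax error with known $p$ is
$$
\frac1{\sqrt n}+\max_{k\ge1}\ \min\Big\{\gamma^k,\ \frac{\gamma^{k/2}N^{1-1/k}}{kn}\Big\}.
$$
This holds up to constants when $n\ge N$ or a warm start is available, and up to the logarithm of the inverse error otherwise. Thus $N^{1-o(1)}$ transitions are necessary and sufficient for consistency, whereas any method that does not know $p$ needs $n\gg N/\log N$. The rate is attained by a power method with growing, randomized caps on its weights. We also obtain the minimax rate of tabular discounted off-policy evaluation with a known sampling distribution, at every sample size.

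## 1 Introduction

The long-run behavior of a stochastic system is summarized by the stationary distribution of a Markov chain. When the system cannot be simulated, this distribution must be inferred from recorded transitions. Wen et al. (2020) formalized this *batch* problem and proposed the variational power method (VPM), which works without being told how the starting states were selected. Often, however, the experimenter selected them. In the queueing and MCMC experiments of that paper, for instance, they are drawn uniformly. We ask what this information is worth.

Concretely, let $T$ be a transition matrix on a set $\mathcal X$ of at most $N$ states, with stationary distribution $\mu$. The data are $n$ independent pairs $(x,x')$ with $x\sim p$ and $x'\sim T(x,\cdot)$. The goal is to estimate $\mu f=\sum_x\mu(x)f(x)$ for a given $f:\mathcal X\to[0,1]$.

There are two reasons to expect that knowing $p$ is useless. It does not enter the likelihood for $T$. Also, if $p$ is uniform and $n\ll N$, almost all rows of $T$ are never sampled, whether $p$ is known or not. Nevertheless, a few observed transitions link up by chance into longer paths, and knowing $p$ is what allows these paths to be weighted correctly. We show that the resulting error is governed by
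$$
R(N,n):=\frac1{\sqrt n}+\max_{k\in\{1,2,\dots\}}\ \min\Big\{\gamma^k,\ \frac{\gamma^{k/2}N^{1-1/k}}{kn}\Big\},\tag{1}
$$
where $\gamma$ is the mixing rate. This has several consequences.

- **Fewer transitions than states.** For $n=N^a$ and large $N$, the rate is a staircase in $a$. It drops by a factor $\gamma$ at $a=\frac12,\frac23,\frac34,\dots$. Without $p$, the error stays above one fixed constant for every $a<1$.
- **More transitions than states.** For $n\ge N$, the minimax error has order
$$
\frac1{\sqrt n}+\frac Nn\cdot\frac{\exp\big(-\sqrt{2\log(1/\gamma)\log N}\,\big)}{\sqrt{\log N}}.\tag{2}
$$
Without $p$, it is at least of order $N/(n\log N)$. Knowing $p$ therefore shrinks the dimension-dependent term by more than any power of $\log N$.
- **Off-policy evaluation (OPE).** In a discounted MDP with $N$ state–action pairs, a bounded occupancy ratio and a known sampling distribution, the minimax error has order $R(N,n)$ for all $N$ and $n$.

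There are three contributions. First, we modify VPM into a *Capped Power Method* (CPM) that exploits $p$. Second, we bound its error and prove a matching lower bound. Third, we separate it from every estimator that does not know $p$.

## 2 Capped Power Method

Measures are written as row vectors. Fix $\gamma\in(0,1)$, $A\ge1$ and $C>1$, all known to the estimator. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on these three numbers.

**Assumption 1 (geometric mixing).** $\|T^j(x,\cdot)-T^j(y,\cdot)\|_{\rm TV}\le A\gamma^j$ for all $x,y$ and $j\ge0$.

**Assumption 2 (bounded ratio).** $\mu\le Cp$.

The first assumption quantifies the ergodicity condition of Wen et al., and the second is their ratio condition. We do not assume reversibility, sparsity or a lower bound on $p$.

A distribution $\nu$ is a *warm start* if $\nu T^j\le Cp$ for all $j\ge0$. For $\nu=p$, this says that the exact VPM iterates started from $1$ are bounded by $C$. Our method uses a warm start when one is given, and otherwise starts from $p$.

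### 2.1 Using the Probe Distribution

We run $K$ power steps, indexed by their *depth* $j=K,\dots,1$, so that depth $1$ comes last. Step $j$ has its own pool $\mathcal D_j$ of transitions, in which state $x$ is probed $\lambda_j(x)$ times on average. It assigns a weight $\tau_j(x)$ to each transition leaving $x$, and produces the measure
$$
Z_{j-1}(y)=\sum_{(x,x')\in\mathcal D_j}\tau_j(x)\,\mathbb 1\{x'=y\}.\tag{3}
$$

VPM chooses weights by minimizing a quadratic objective whose two terms are both estimated from data. When $p$ is known, the quadratic term can be computed exactly. We also add a cap $b_j$:
$$
\tau_j=\arg\min_{0\le\tau\le b_j}\ \sum_x\Big(\tfrac12\lambda_j(x)\tau(x)^2-Z_j(x)\tau(x)\Big)
=\min\Big\{b_j,\frac{Z_j}{\lambda_j}\Big\}.\tag{4}
$$
We set $\tau_j(x)=0$ when $p(x)=0$. Without the cap, the update is unbiased for mass on the support of $p$, even if $\lambda_j(x)\ll1$.

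### 2.2 Capping the Weights

The cost of unbiasedness is that a weight is multiplied by $1/\lambda_j(x)$ each time it passes through a rarely probed state. Suppose the cap grows by a factor $1/r$ in one step. Roughly speaking, mass is then clipped only at states with $np(x)<r$, whose stationary mass is at most $CNr/n$. An error made at depth $j$ is damped by $\gamma^j$, which suggests taking $r$ proportional to $\gamma^{-j}$.

Accordingly, given an integer $m\ge1$, put $k=\min\{K,m\}$ and
$$
r_j=\gamma^{(m-j)_+},\qquad \beta_K=\frac{64CK}{n},\qquad \beta_j=\frac{\beta_{j+1}}{r_j},\qquad b_j=e^U\beta_j,\tag{5}
$$
where a single $U\sim\mathrm{Unif}[0,k]$ is shared by all steps. The random shift prevents the weights from lying systematically near the cap. It is the source of the factor $1/k$ in (1).

### 2.3 Sharing the Data

Dividing the data evenly among the pools would lose a factor $K$. But each state is in danger of being clipped mainly near one depth, which can be computed from $p$. For $p(x)>0$, let $d(x)$ be the integer with
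$$
\gamma^{m-d(x)}\le np(x)<\gamma^{m-d(x)-1}.
$$
Write $\langle i\rangle=1+|i|$. A transition leaving $x$ is sent to pool $j$ with probability
$$
\sigma_j(x)=\frac18\Big(\frac1K+\frac1{\langle j\rangle^2}+\frac1{\langle j-m\rangle^2}+\frac1{\langle j-d(x)\rangle^2}\Big).\tag{6}
$$
These probabilities sum to less than one, and unassigned transitions are discarded. Thus $\lambda_j(x)=np(x)\sigma_j(x)$.

### 2.4 The Complete Algorithm

> **Algorithm 1: Capped Power Method**
>
> **Input:** a $\mathrm{Poisson}(n)$ number of transitions, $p$, a start $\nu$, and integers $K,m$.
>
> 1. Assign the transitions independently to pools using (6).
> 2. Draw $U$ and compute the caps (5). Set $Z_K=\nu$.
> 3. For $j=K,\dots,1$, compute $\tau_j$ by (4) and $Z_{j-1}$ by (3).
> 4. Return $\hat\mu=Z_0/Z_0(\mathcal X)$, or an arbitrary distribution if $Z_0=0$.

The algorithm uses $O(K(n+N))$ arithmetic operations. Its output is a weighted empirical distribution that does not depend on $f$. Appendix A chooses $K$ and $m$ and removes the Poisson sampling.

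## 3 Minimax Analysis

Let $\mathcal E_{\rm known}(N,n)$ be the infimum of all $\varepsilon$ for which some estimator, given $p$, $f$ and $n$ transitions, is within $\varepsilon$ of $\mu f$ with probability at least $2/3$ on every instance with at most $N$ states satisfying Assumptions 1 and 2. Define $\mathcal E_{\rm warm}$ in the same way when a warm start is also supplied, and $\mathcal E_{\rm unknown}$ when only $f$ and the data are supplied.

**Theorem 1 (Known probe distribution).** *For all $N\ge2$ and $n\ge1$, with $R=R(N,n)$,*
$$
\mathcal E_{\rm warm}\asymp R,\qquad R\lesssim\mathcal E_{\rm known}\lesssim R\log(e+1/R).
$$
*If $n\ge N$, then $\mathcal E_{\rm known}\asymp R$, and both have the order (2). CPM attains the upper bounds.*

**Theorem 2 (Unknown probe distribution).** *For all $N\ge2$ and $n\ge1$,*
$$
\mathcal E_{\rm unknown}\gtrsim\frac1{\sqrt n}+\min\Big\{1,\frac N{n\log N}\Big\}.
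$$
*The bound remains true if a warm start is supplied.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

Each term of the maximum in (1) corresponds to a hard instance, in which information is hidden along about $N/k$ paths of length $k$. Only a fraction $\gamma^k$ of the flow survives a whole path. The information stays invisible until all $k$ steps of some path have been sampled, which gives the exponent $1-1/k$. Because the flow decays along a path, Assumption 2 lets the probe probabilities decay too. Their geometric mean gives the factor $\gamma^{k/2}$. When $n\ge N$, the hardest length is about $\sqrt{2\log N/\log(1/\gamma)}$.

**Corollary 3 (Consistency).** *As $N\to\infty$, $\mathcal E_{\rm known}\to0$ if and only if $\liminf\log n/\log N\ge1$. By contrast, $\mathcal E_{\rm unknown}\to0$ requires $n\log N/N\to\infty$.*

Indeed, $R\to0$ exactly when $N^{1-1/k}/n\to0$ for every fixed $k$. These guarantees concern each fixed $f$. They do not assert that $\hat\mu$ is close to $\mu$ in total variation.

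## 4 Related Work

Stationary ratio estimation was developed for OPE by Liu et al. (2018) and Nachum et al. (2019), among others. Our sampling model and the objective behind (4) come from Wen et al. (2020). In the fixed-model limit, knowledge of the sampling distribution does not change the efficiency bound (Kallus and Uehara, 2019), and tabular plug-in estimation is efficient in finite-horizon problems (Yin and Wang, 2020). Zurek et al. (2025) obtain sharp guarantees for average-reward policy optimization under stationary coverage, with sample sizes at least linear in the number of states.

The value of a known design is much better understood in one-step problems, going back to Robins and Ritov (1997). The closest work is that of Ma et al. (2022), who separate known from unknown behavior policies in bandits. For treatment effects with $N$ covariate values, Zeng et al. (2024) prove a lower bound of order $N/(n\log n)$, which Tan and Syrgkanis (2026) match. Theorem 2 adapts the moment-matching method behind such lower bounds (Wu and Yang, 2019) and serves here as a baseline. Our main contribution is Theorem 1. In a bandit, a known design gives known importance weights. For a stationary distribution the weights still depend on $T$, and to our knowledge the rate (1) has not appeared before.

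Thresholds of the form $N^{1-1/k}$ arise for other statistics of order $k$, such as the path-based estimators of Kong and Valiant (2018). Sublinear algorithms for stationary probabilities are known when the chain can be simulated (Bressan et al., 2018), and Kallaugher et al. (2021) study random walks with limited memory in random-order edge streams. Foster et al. (2022) prove lower bounds polynomial in the number of states for offline RL under concentrability. The two-track parity device in Appendix B is familiar from streaming lower bounds (Verbin and Yu, 2011; Assadi and N, 2021).

Weight truncation is a standard tool in importance sampling (Ionides, 2008), and Huang et al. (2023) clip occupancy ratios recursively to cope with poor coverage. In CPM the true ratio is already bounded. The caps control sampling noise, and they are allowed to grow far beyond $C$.

## 5 Conclusion

A known probe distribution makes stationary expectations estimable to any fixed accuracy from polynomially fewer transitions than states, which is impossible without it. We identified the minimax rate and attained it with a modification of VPM. Two points remain open. We do not know whether the factor $\log(e+1/R)$ is necessary when $n<N$ and no warm start is given. We have also not determined how the constants should depend on $C$, $A$ and $1/(1-\gamma)$.

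## References

- S. Assadi and V. N. Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma. *STOC*, 2021.
- M. Bressan, E. Peserico and L. Pretto. On approximating the stationary distribution of time-reversible Markov chains. arXiv:1801.00196, 2018.
- D. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- A. Huang, J. Chen and N. Jiang. Reinforcement learning in low-rank MDPs with density features. *ICML*, 2023.
- E. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.
- J. Kallaugher, M. Kapralov and E. Price. Simulating random walks in random streams. arXiv:2112.07532, 2021.
- N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. arXiv:1909.05850, 2019.
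- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- Q. Liu, L. Li, Z. Tang and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.
- C. Ma, B. Zhu, J. Jiao and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- O. Nachum, Y. Chow, B. Dai and L. Li. DualDICE: Behavior-agnostic estimation of discounted stationary distribution corrections. *NeurIPS*, 2019.
- J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.
- J. Tan and V. Syrgkanis. CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.
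- E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.
- J. Wen, B. Dai, L. Li and D. Schuurmans. Batch stationary distribution estimation. arXiv:2003.00722, 2020.
- Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- M. Yin and Y.-X. Wang. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742, 2020.
- Z. Zeng, S. Balakrishnan, Y. Han and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
- M. Zurek, G. Zamir and Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

# Appendix

## A Analysis of the Capped Power Method

### A.1 Error Decomposition

Let $\bar f=f-\mu f$. Assumption 1 gives
$$
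\|T^j\bar f\|_\infty\le A\gamma^j,\qquad T^j(z,y)\le\mu(y)+A\gamma^j.\tag{7}
$$
Fix $K\le N$ and $m$, and run Algorithm 1 from a nonnegative measure $\nu$ of mass at most one. The pools are independent Poisson processes on $\mathcal X^2$, with intensities $\lambda_j(x)T(x,x')$. Define
$$
v_j=\nu T^{K-j},\qquad w_j=\lambda_j\tau_j,\qquad L_j=Z_j-w_j\ge0,\qquad \xi_j=Z_{j-1}-w_jT.
$$
These are the exact iterate, the retained mass, the clipped mass and the sampling noise. Given $U$ and the pools of depth greater than $j$, for any function $\varphi$ the variable $\xi_j\varphi$ has mean zero and variance
$$
\sum_x\lambda_j(x)\tau_j(x)^2\,(T\varphi^2)(x).\tag{8}
$$
Unrolling $Z_{j-1}=(Z_j-L_j)T+\xi_j$ gives
$$
Z_j=v_j+M_j-\sum_{i>j}L_iT^{i-j},\qquad M_j:=\sum_{i>j}\xi_iT^{i-j-1}.\tag{9}
$$
For $j<K$, put $M_j'=M_j-\xi_{j+1}$. Then, entrywise,
$$
Z_j\le v_j+M_j,\qquad w_{j+1}T\le v_j+M_j'.\tag{10}
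$$

For fixed pools, the iterates $Z_j$ are nondecreasing in the start and in the caps. Let $Y_j$ be the iterates with infinite caps. They are independent of $U$, and satisfy $Z_j\le Y_j$ and $\mathbb EY_j\le v_j$.

**Lemma 4 (Random cap).** *For all $j$, $x$ and $\theta\in(0,1)$,*
$$
\mathbb E\big[e^{-U}\lambda_j(x)\tau_j(x)^2\big]\le\frac{2\beta_jv_j(x)}k,\qquad
\mathbb E\big[w_j(x)\mathbb 1\{\tau_j(x)>\theta b_j\}\big]\le\frac{v_j(x)}k\Big(1+\log\frac1\theta\Big).
$$

*Proof.* Condition on the pools and write $Y=Y_j(x)$ and $\lambda=\lambda_j(x)$. We may assume both are positive. Put $s=e^U\beta_j\lambda/Y$, which has density at most $1/(ks)$. We have $w_j(x)\le Y\min\{1,s\}$, so the first conditional expectation is at most
$$
\frac{\beta_jY}k\int_0^\infty\frac{\min\{1,s\}^2}{s^2}\,ds=\frac{2\beta_jY}k.
$$
The event $\tau_j(x)>\theta b_j$ implies $s<1/\theta$. Hence the second is at most
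$$
\frac Yk\int_0^{1/\theta}\frac{\min\{1,s\}}s\,ds=\frac Yk\Big(1+\log\frac1\theta\Big).
$$
Now use $\mathbb EY\le v_j(x)$. ∎

Write $H(y)=1+K\mu(y)$, so that $\sum_yH(y)\le2N$.

**Lemma 5 (Fluctuations).** *For $1\le j<K$,*
$$
\mathbb E\big[e^{-U}M_j(y)^2\big]\lesssim\frac{\beta_{j+1}v_j(y)H(y)}k,\qquad
\mathbb E\big[e^{-U}M_j'(y)^2\big]\lesssim r_j\,\frac{\beta_{j+1}v_j(y)H(y)}k.
$$

*Proof.* The summands of $M_j(y)$ are orthogonal given $U$. Apply (8) with $\varphi=T^{i-j-1}(\cdot,y)$, and bound one factor of $\varphi$ by (7). By Lemma 4 and $v_iT^{i-j}=v_j$, summand $i$ contributes at most
$$
\frac{2\beta_i}k\,v_j(y)\big(\mu(y)+A\gamma^{i-j-1}\big).
$$
Since $\beta_i$ is nonincreasing in $i$, summing gives the first claim. The sum defining $M_j'$ contains only $i\ge j+2$, where $\beta_i\le r_{j+1}\beta_{j+1}\le r_j\beta_{j+1}/\gamma$. ∎

### A.2 The Clipped Mass

Call $y$ *covered at depth $j$* if $p(y)>0$ and $v_j(y)\le2Cp(y)$. Let $\eta_j$ be the $v_j$-mass of the other states, and put $\eta=\sum_{j=1}^K\gamma^j\eta_j$. The uncovered states contribute at most $\eta_j$ to $\mathbb EL_j(\mathcal X)$.

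**Lemma 6 (Clipped mass).** *If $y$ is covered at depth $j$, then*
$$
\mathbb EL_j(y)\lesssim\frac{r_j}{kn}\Big(\langle j-d(y)\rangle^{-2}+r_j^{1/2}\langle j-m\rangle^2H(y)\Big).
$$

*Proof.* Abbreviate $v=v_j(y)$, $Z=Z_j(y)$, $c_0=\beta_j\lambda_j(y)$ and $c=e^Uc_0$, so that $L_j(y)=(Z-c)_+$. Since $\sigma_j\ge1/(8K)$, we have $c_0\ge4v\beta_j/\beta_K$. For $j=K$, $Z=v$ and nothing is clipped. For $j<K$ we obtain
$$
v/c_0\le r_j/4.\tag{11}
$$

The variable $Z$ is the sum of the weights $t_e$ of those transitions $e\in\mathcal D_{j+1}$ that end at $y$. If $Z>c$, each of them satisfies $t_e>c/2$ or $Z-t_e>c/2$. Therefore
$$
L_j(y)\le\underbrace{\sum_et_e\mathbb 1\{t_e>c/2\}}_{S_1}+\underbrace{\sum_et_e\mathbb 1\{Z-t_e>c/2\}}_{S_2}.
$$

*One large weight.* Put $\theta=\lambda_j(y)/(2r_j)$, so that $c/2=\theta b_{j+1}$. If $\theta\ge1$, then $S_1=0$. Otherwise, by Lemma 4,
$$
\mathbb ES_1=\sum_xT(x,y)\,\mathbb E\big[w_{j+1}(x)\mathbb 1\{\tau_{j+1}(x)>\theta b_{j+1}\}\big]\le\frac vk\Big(1+\log\frac1\theta\Big).
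$$
If $j>m$, then $r_j=1$, and this is at most $v/(k\theta)\lesssim\langle j-m\rangle^2/(kn)$.

If $j\le m$, put $i=j-d(y)$. The definitions of $d$ and $\sigma_j$ give
$$
v\lesssim r_j\gamma^i/n,\qquad\theta\ge\gamma^i/(16\langle i\rangle^2).
$$
So $\theta<1$ forces $i\ge-O(1)$, and $1+\log(1/\theta)\lesssim\langle i\rangle$. On this range $\gamma^i\langle i\rangle\lesssim\langle i\rangle^{-2}$. Hence $\mathbb ES_1\lesssim r_j\langle i\rangle^{-2}/(kn)$.

*Several weights.* For a Poisson process $\Pi$ with intensity $\Lambda$ on a finite set, and $F\ge0$, the Mecke equation (Last and Penrose, 2017, Chapter 4) states that
$$
\mathbb E\sum_{e\in\Pi}F(e,\Pi-\delta_e)=\sum_e\Lambda(e)\,\mathbb EF(e,\Pi).
$$
Applied to $\mathcal D_{j+1}$, given $U$ and the deeper pools, it yields
$$
\mathbb ES_2=\mathbb E\big[(w_{j+1}T)(y)\,\mathbb 1\{Z>c/2\}\big].
$$
By (10) and (11), $Z>c/2$ implies $M_j(y)>c/4$. Using (10) again, and $U\ge0$,
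$$
\mathbb ES_2\le\frac{16v}{c_0^2}\,\mathbb E\big[e^{-U}M_j(y)^2\big]+\frac4{c_0}\,\mathbb E\big[e^{-U}|M_j'(y)M_j(y)|\big].
$$
Now (11), Cauchy–Schwarz and Lemma 5 give
$$
\mathbb ES_2\lesssim r_j^{1/2}\,\frac{\beta_{j+1}vH(y)}{kc_0}=r_j^{3/2}\,\frac{vH(y)}{k\lambda_j(y)}\lesssim\frac{r_j^{3/2}\langle j-m\rangle^2H(y)}{kn}.\qquad∎
$$

### A.3 Numerator and Denominator

Let $B=e^k\beta_1$, which bounds every weight, and let $\Delta=\gamma^mN/(kn)$.

**Lemma 7.** *If $kB\le\Delta$, then*
$$
\mathbb E|Z_0\bar f|\lesssim\gamma^K+\eta+\Delta+n^{-1/2}.\tag{12}
$$
*If $\eta=0$, then*
$$
\mathbb E|Z_0(\mathcal X)-\nu(\mathcal X)|\lesssim\zeta:=\sqrt{KB}+r_K\langle(K-m)_+\rangle^3\frac N{kn}.\tag{13}
$$

*Proof.* We apply (9) at depth zero to $\bar f$. The exact term satisfies $|v_0\bar f|\le A\gamma^K$.

For the clipping term, note that $\gamma^jr_j\le\gamma^m$ and $\sum_j\gamma^jr_j^{3/2}\langle j-m\rangle^2\lesssim\gamma^m$. Summing Lemma 6 over $j$ and then over $y$ gives
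$$
\sum_j\mathbb E|L_jT^j\bar f|\le A\sum_j\gamma^j\,\mathbb EL_j(\mathcal X)\lesssim\Delta+\eta.
$$

For the noise, put $Q_j=\sum_x\mathbb E[\lambda_j(x)\tau_j(x)^2]$. Uncovered states contribute at most $B\eta_j$. At a covered state we use
$$
w_j\le v_j+|M_j|,\qquad\lambda_j\ge np/(8\langle j\rangle^2),\qquad\mathbb EM_j(x)^2\lesssim\gamma^mBv_j(x)H(x).
$$
The last bound is trivial for $j=K$. For $j<K$ it follows from Lemma 5, since $e^k\beta_{j+1}\le e^k\beta_2=\gamma^{m-1}B$. Consequently,
$$
Q_j\lesssim\langle j\rangle^2\Big(\frac1n+\frac{\gamma^mBN}n\Big)+B\eta_j\le\langle j\rangle^2\Big(\frac1n+\Delta^2\Big)+\Delta\eta_j.
$$
By (7) and (8), $\mathbb E(M_0\bar f)^2\lesssim\sum_j\gamma^{2j}Q_j\lesssim n^{-1}+\Delta^2+\Delta\eta$. This proves (12).

For (13), apply (9) to the constant function. The noise has variance $\sum_jQ_j\le KB$. The clipped mass is bounded by Lemma 6, using $r_j\le r_K$ and $\sum_{j\le K}r_j^{1/2}\langle j-m\rangle^2\lesssim\langle(K-m)_+\rangle^3$. ∎

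For a warm start, $\eta=0$. For the start $p$, every uncovered state satisfies $v_j(y)\ge2\mu(y)$. Thus $\eta_j\le2\|v_j-\mu\|_{\rm TV}\le2A\gamma^{K-j}$, and $\eta\le2AK\gamma^K$. Moreover, the run from $p$ dominates the run from $\mu/C$, to which (13) applies.

For either start, then, $Z_0(\mathcal X)\ge1/(2C)$ with probability at least $0.9$ once $\zeta$ is below a small constant $\zeta_0$. Since $\hat\mu f-\mu f=Z_0\bar f/Z_0(\mathcal X)$, Markov's inequality gives the following. If $K\le N$, $kB\le\Delta$ and $\zeta\le\zeta_0$, then with probability at least $0.8$,
$$
|\hat\mu f-\mu f|\lesssim n^{-1/2}+\Delta+\begin{cases}\gamma^K&\text{from a warm start,}\\ K\gamma^K&\text{from }p.\end{cases}\tag{14}
$$

### A.4 Proof of the Upper Bounds in Theorem 1

*The rate function.* Put $k_*=\sqrt{2\log N/\log(1/\gamma)}$, $q=k_*n/N$, and
$$
u_i=\gamma^{i/2}N^{-1/i}=\gamma^{k_*+(i-k_*)^2/(2i)}\le\gamma^{k_*}.
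$$
The term of index $\lceil k_*\rceil$ in (1) shows that
$$
R\gtrsim\gamma^{k_*}\min\{1,1/q\}.\tag{15}
$$
Also $\max_iu_i/i\lesssim\gamma^{k_*}/k_*$. This is immediate for $i\ge k_*/2$, and for smaller $i$ it follows from $u_i\le\gamma^{5k_*/4}$. Together these facts show that $R$ has the order (2) when $n\ge N$.

*Reductions.* A $\mathrm{Poisson}(n/20)$ variable exceeds $n$ with probability at most $0.05$, and $R(N,n/20)\le20R(N,n)$. So it suffices to work in the Poisson model with success probability $0.8$. The condition $n\ge N$ becomes $n\ge N/20$.

Let $N_0$ be a large constant. We may assume $n\ge N_0$, since otherwise $R\gtrsim1$. We may also replace $N$ by $\max\{N,N_0,\lceil\sqrt n\rceil\}$. If this changes $N$, the new value is at most $n$ and the new rate is $O(n^{-1/2})$. Hence assume $N\ge N_0$ and $n\le N^2$.

*The condition $kB\le\Delta$.* By (5),
$$
B=\frac{64CKe^k}n\,\gamma^{-(k-1)m+k(k-1)/2}.
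$$
The condition is therefore equivalent to $\gamma^m\ge(64CKk^2e^k)^{1/k}\gamma^{-1/2}u_k$. With $A_1=1400C\gamma^{-1/2}$, it holds whenever
$$
K\le2^k\qquad\text{and}\qquad\gamma^m\ge A_1u_k.\tag{16}
$$

*Case 1: $q\ge q_0$, for a large constant $q_0$.* Let $m$ be the largest integer with $\gamma^m\ge A_1\gamma^{k_*}$, and put $K=m+\lceil2\log_{1/\gamma}q\rceil$. Then $k=m=k_*-O(1)$ and $K\lesssim\log N$. So (16) and $K\le N$ hold when $N_0$ is large. By (15),
$$
\Delta\asymp\gamma^{k_*}/q\lesssim R,\qquad\gamma^K\lesssim\Delta/q.
$$
Furthermore $KB\le K\Delta/k\lesssim\langle\log q\rangle/q$. It follows that
$$
\zeta\lesssim\sqrt{\langle\log q\rangle/q}+\langle\log q\rangle^3/q,
$$
so $\zeta\le\zeta_0$ when $q_0$ is large.

*Case 2: $q<q_0$.* For a large constant $D>1$, let $K$ be the largest integer with $\gamma^K\ge DR$. If $K<1$, then $R\gtrsim1$ and there is nothing to prove. Otherwise (15) gives, for large $D$,
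$$
\gamma^K\ge A_1\gamma^{k_*}\ge A_1u_K.
$$
Let $m$ be the largest integer with $\gamma^m\ge A_1u_K$. Then $m\ge K$, so $k=K\le k_*\le N$, and (16) holds.

Since $\gamma^K>R$, definition (1) forces $u_KN/(Kn)\le R$. Hence $\Delta\le A_1R/\gamma$, and
$$
\zeta\le\sqrt\Delta+\gamma^{-K}\Delta\lesssim D^{-1/2},
$$
with a constant independent of $D$. Fix $D$ so that $\zeta\le\zeta_0$.

*Conclusion.* In both cases $\Delta\lesssim R$ and $\gamma^K\lesssim R$, and therefore $K\gamma^K\lesssim R\log(e+1/R)$. The first two upper bounds follow from (14).

If $n\ge N/20$, then $q\ge k_*/20$, so Case 1 applies when $N_0$ is large. There $K\lesssim q$, which gives $K\gamma^K\lesssim\Delta\lesssim R$. ∎

## B Lower Bounds

Put $\delta=1-\gamma$. All our instances have two *hub* states $0$ and $1$. We take $f=\mathbb 1_{\{1\}}$, let $\nu$ be uniform on the hubs, and set
$$
T(x,\cdot)=\delta\nu+\gamma P(x,\cdot).
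$$
Assumption 1 then holds with $A=1$. We give the estimator $\nu$ and let it observe successors drawn from $P$, from which it can simulate successors under $T$. We use the fact that the two error probabilities of any test sum to at least one minus the total variation distance between the hypotheses.

For the term $n^{-1/2}$, use only the hubs, with $p=\nu$ and $P(x,1)=\frac12\pm c/\sqrt n$. For a small constant $c$, $\nu$ is a warm start and the KL divergence between the two samples is $O(c^2)$. The values of $\mu f$ differ by $2\gamma c/\sqrt n$. Pinsker's inequality gives the lower bound $\gtrsim n^{-1/2}$ in both theorems.

### B.1 A Family of Chains

Fix integers $k,G\ge1$, a number $0<\alpha\le\delta$, and bits $e_{g,i}$. Add states $(g,i,s)$ for $g\in\{1,\dots,G\}$, $i\in\{1,\dots,k\}$ and $s\in\{0,1\}$. We call $g$ a *gadget* and $i$ a *layer*. The kernel $P$ acts as follows.

- A hub stays in place with probability $1-\alpha$. Otherwise it moves to $(g,1,0)$ for a uniform $g$.
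- The state $(g,i,s)$ moves to $(g,i+1,s\oplus e_{g,i})$, where $(g,k+1,s)$ denotes hub $s$.

Induction on $j$ gives
$$
\nu T^j(g,i,s)\le\alpha\gamma^i/G,\qquad\nu T^j(\text{hub})\le\tfrac12+2\alpha/\delta.\tag{17}
$$
For the second inequality, note that a hub of mass $h$ has mass at most $\delta/2+\gamma h+2\alpha$ one step later. Letting $j\to\infty$ gives the same bounds for $\mu$.

The total stationary mass of the hubs is $u=(1+\alpha\sum_{i=1}^k\gamma^i)^{-1}\ge\frac12$, whatever the bits are. Let $\phi$ be the fraction of gadgets whose bits have odd parity. The balance equation at hub $1$ gives
$$
\mu f=\frac{\delta/2+\alpha u\gamma^{k+1}\phi}{\delta+\gamma\alpha}.\tag{18}
$$
Thus $\mu f$ is affine in $\phi$, with slope at least $\alpha\gamma^{k+1}/2$.

### B.2 Proof of the Lower Bound in Theorem 1

Fix $k$. If $k>N/8$, the corresponding term of (1) is at most $8/n$ and is already accounted for. Otherwise take $G=\lfloor(N-2)/(2k)\rfloor\ge N/(4k)$ and
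$$
\alpha=\min\Big\{\alpha_0,\ \frac{GN^{-1/k}}{8n\gamma^{k/2}}\Big\},\qquad p(g,i,s)=\frac{\alpha\gamma^i}G.
$$
Split the remaining probe mass equally between the hubs, so that each receives at least $\frac12-\alpha/\delta$. For a small constant $\alpha_0$, (17) shows that $\nu$ is a warm start and that Assumption 2 holds.

Under hypothesis $a\in\{0,1\}$, draw the bits of each gadget uniformly subject to having parity $a$, independently across gadgets. Then $\phi=a$.

The probes are independent of the bits. Suppose no gadget is probed in all $k$ layers. Then the bits in the probed layers are independent and uniform under both hypotheses, so the data have the same conditional law. By a union bound over gadgets and over $k$ distinct sample indices, the complementary event has probability at most
$$
G\prod_{i=1}^k\frac{2n\alpha\gamma^i}G\le G\Big(\frac{2n\alpha\gamma^{k/2}}G\Big)^k\le\frac14.
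$$
No test can therefore succeed with probability $2/3$ under both hypotheses. By (18),
$$
\mathcal E_{\rm known}\ge\mathcal E_{\rm warm}\gtrsim\alpha\gamma^k\gtrsim\min\Big\{\gamma^k,\ \frac{\gamma^{k/2}N^{1-1/k}}{kn}\Big\}.\qquad∎
$$

### B.3 Proof of Theorem 2

We may assume that $N$ and $n$ exceed large constants, since otherwise the bound $n^{-1/2}$ suffices.

*Matching moments.* Let $\ell=\lceil2\log_2N\rceil$ and $\mathcal V=\{2,3\}\cup\{1,4,9,\dots,\ell^2\}$. The Lagrange weights $c_t=\prod_{t'\in\mathcal V\setminus\{t\}}t'/(t'-t)$ for evaluation at zero satisfy
$$
\sum_{t\in\mathcal V}c_t=1,\qquad\sum_{t\in\mathcal V}c_tt^d=0\quad(1\le d\le\ell).\tag{19}
$$
For $t=i^2$, the factors from the other squares have absolute product $2\ell!^2/((\ell-i)!(\ell+i)!)\le2$. Hence $|c_{i^2}|\le12/((i^2-2)(i^2-3))$. For $t\in\{2,3\}$, the weights are bounded because $\prod_ii^2/|i^2-t|$ converges. Consequently, for an absolute constant $A_0$,
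$$
1\le\Gamma:=\sum_t|c_t|\le\sum_tt|c_t|\le A_0.
$$

*The priors.* Use the chains of B.1 with
$$
k=1,\qquad G=\lfloor(N-2)/2\rfloor,\qquad\alpha=\min\{\alpha_1,\ G/(24\ell n)\}.
$$
Draw independent $V_1,\dots,V_G$ with $\Pr(V_g=t)=|c_t|/\Gamma$. Under one hypothesis set $e_{g,1}=\mathbb 1\{c_{V_g}>0\}$, and under the other flip every bit. Give each hub weight $\frac12$, each state $(g,1,0)$ weight $\alpha V_g/G$, and all other states weight zero. Let $p$ be these weights divided by their sum $S\ge1$.

By Markov's inequality, $S\le1+100A_0\alpha$ with probability at least $0.99$. On this event, for a small constant $\alpha_1$, (17) shows that $\nu$ is a warm start and that Assumption 2 holds.

The two means of $\phi$ are $\frac12\pm\frac1{2\Gamma}$. By Chebyshev's inequality, $\phi$ is within $1/(4\Gamma)$ of its mean with probability at least $0.99$. On this event, (18) separates the values of $\mu f$ under the two hypotheses by $\gtrsim\alpha$.

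*Indistinguishability.* Give the estimator $\mathrm{Poisson}(2nS)$ transitions, which is at least $n$ with probability at least $0.99$. The hub transitions are independent of all the $V_g$ and have the same law under both hypotheses. Gadget $g$ independently reveals a $\mathrm{Poisson}(aV_g)$ count, where $a=2n\alpha/G\le1/(12\ell)$. It also reveals its bit if the count is positive.

A zero count is equally likely under both hypotheses. So the total variation distance for one gadget is
$$
\frac1\Gamma\sum_{j\ge1}\Big|\sum_tc_te^{-at}\frac{(at)^j}{j!}\Big|\le\sum_{d>\ell}\frac{(2a\ell^2)^d}{d!}\le\sum_{d>\ell}(e/6)^d\le2^{-\ell}.
$$
For the first inequality, expand the exponential and use (19) to cancel all terms of degree at most $\ell$. The total distance is thus at most $G2^{-\ell}\le1/N$.

An estimator with error less than half the separation would give a test whose two error probabilities are each at most $\frac13+0.03$. This is impossible for large $N$. Hence
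$$
\mathcal E_{\rm unknown}\gtrsim\alpha\gtrsim\min\{1,\ N/(n\log N)\}.\qquad∎
$$

## C Application to Discounted Off-Policy Evaluation

Consider an MDP with at most $N$ state–action pairs, discount $\gamma$, a known reward function $f$ with values in $[0,1]$, and a known initial distribution. Let $\mu_\gamma$ be the normalized discounted occupancy of a target policy $\pi$, so that its normalized value is $\mu_\gamma f$. The data are $n$ independent triples $(s,a,s')$ with $(s,a)\sim p$.

**Corollary 8.** *Over all such problems with $\mu_\gamma\le Cp$ and $p$ known, the minimax error is $\asymp R(N,n)$ for every $N\ge2$ and $n\ge1$.*

*Proof.* Let $\nu$ be the initial state–action distribution under $\pi$, and let $P$ be the state–action kernel under $\pi$. The chain $T(x,\cdot)=(1-\gamma)\nu+\gamma P(x,\cdot)$ has stationary distribution $\mu_\gamma$ and satisfies Assumption 1 with $A=1$. Each triple can be converted into a transition of $T$: draw $a'\sim\pi(\cdot\mid s')$, and with probability $1-\gamma$ replace $(s',a')$ by a draw from $\nu$.

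Since $\nu\le\mu_\gamma/(1-\gamma)$, we have $\nu T^j\le Cp/(1-\gamma)$ for all $j$. So $\nu$ is a warm start with constant $C/(1-\gamma)$, and Theorem 1 gives the upper bound.

The instances in Appendix B are MDPs with a single action, and the lower bounds there were proved for observations from $P$. This gives the matching lower bound. ∎

Because these instances have a single action, Theorem 2 also applies when the behavior policy is known but the distribution of the sampled states is not. The improvement in Corollary 8 therefore cannot be obtained from the behavior policy alone.
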